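# The worst-case cost of flexible block selection in convex minimization under Hölder continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The block coordinate method of Amaral, Andreani, Secchin and Silva may update any block whose partial gradient exceeds the tolerance $\epsilon$. We determine how much convexity helps such a method. Suppose that the objective is convex, that its $q$ blocks have Hölder exponents $\beta_1,\dots,\beta_q$ with minimum $\beta$, and that the iterates stay in a set of prescribed diameter. Suppose also that the descent test based on the magnitude of the step is used. With one regularization parameter per block and $q$ fixed, the worst-case number of iterations is, up to one logarithmic factor, of order

$$\epsilon^{-\frac{1+\beta}{\beta}\left(1-\prod_{i=1}^q\frac{\beta_i}{1+\beta_i}\right)}.$$

The same holds with a single shared parameter when the exponents are equal. In the Lipschitz case the exact order is $\epsilon^{-(2-2^{1-q})}$, and it is attained on linear least-squares problems with $3q-2$ variables. Thus, for every fixed $q$, convexity saves a power of $\epsilon$ in every admissible order of updates. In the Lipschitz case, about $\log_2\log(1/\epsilon)$ blocks suffice to reduce this saving to a polylogarithmic factor.

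**Keywords:** Block coordinate descent methods, arbitrary block selection, convexity, Hölder continuity, sharp complexity

## 1 Introduction

This paper concerns the unconstrained problem

$$\min f(x)\quad\text{s.t.}\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is convex and continuously differentiable, and the variables are divided into $q$ blocks. A block coordinate descent (BCD) method changes one block per iteration. Its complexity analysis normally relies on the rule that selects this block.

In [1], Amaral, Andreani, Secchin and Silva proposed a BCD method that needs almost no rule: any block may be updated, provided that its partial gradient exceeds the stopping tolerance $\epsilon$. For possibly nonconvex functions with blockwise Hölder exponents $\beta_i$, they obtained the bound $\mathcal O(\epsilon^{-(1+\beta)/\beta})$, $\beta=\min_i\beta_i$, under suitable descent tests. Their method builds on [4], and a related method for nonconvex multiobjective problems is studied in [13]. The test problems in [1], however, are convex. This suggests a question: *does convexity improve the complexity when the blocks are chosen so freely, and by how much?*

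For structured rules the effect of convexity is well understood. With Lipschitz gradients, the objective error decays as $\mathcal O(1/k)$ for random [11], cyclic [3], and essentially cyclic or greedy selection [8]. Combined with sufficient descent, this reduces the cost of reaching an $\epsilon$-stationary point from $\mathcal O(\epsilon^{-2})$ to $\mathcal O(\epsilon^{-1})$. Hölder versions for cyclic and random selection are given in [7] and [9]. These analyses require the selected partial gradients to control the full gradient, either in expectation or within a bounded number of iterations. In the method of [1], a block with a large partial gradient can be ignored for as long as some other block is above the tolerance.

Unrestricted orders have a long history in questions of convergence, for example for free-steering methods [12] and products of projections [2]. In [5], the number of large displacements in unrestricted products of relaxed projections is bounded, with constants that depend on the angles between the subspaces. Path lengths of one-block gradient descent are studied in [6]. To our knowledge, the best bound for the selection rule of [1] that is uniform over smooth convex functions has been the nonconvex one.

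We show that the answer lies strictly between the usual convex and nonconvex orders when $q\ge2$, and that the number of blocks enters the *exponent*. In the Lipschitz case, the exponents for $q=1,2,3,4,\dots$ are $1,\frac32,\frac74,\frac{15}8,\dots$

### 1.1 Summary of our contributions

Let $P=\prod_{i=1}^q\beta_i/(1+\beta_i)$. The upper bounds below assume convexity, bounded iterates, and the descent test (4). Their constants depend on $q$ but not on $n$.

- With one regularization parameter per block, every admissible selection stops after $\mathcal O\big(\epsilon^{-\frac{1+\beta}{\beta}(1-P)}\log(2/\epsilon)\big)$ iterations. The same holds with the shared parameter of [1] if the exponents are equal. The logarithm is absent if all $\beta_i=1$ (Theorem 5).
- The exponent is sharp for every $q$ and every $\beta_1,\dots,\beta_q$, already for plain gradient steps in dimension $4q-2$ (Theorem 9).
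- In the Lipschitz case the lower bound holds for linear least squares with a fixed step size. With about $\log_2\log(1/\epsilon)$ blocks it reaches $\epsilon^{-2}$ up to a polylogarithmic factor (Corollary 10).

For a shared parameter and unequal exponents we also improve on the nonconvex bound, but our upper and lower exponents do not coincide in that case.

### 1.2 Notation and organization of the paper

We follow the notation of [1]. The Euclidean norm and the sup-norm are $\|\cdot\|$ and $\|\cdot\|_\infty$. The matrix $U_i\in\mathbb R^{n\times n_i}$ consists of the columns of the identity that belong to block $i$. We write $x_{(i)}=U_i^Tx$ and $\nabla_{(i)}f=U_i^T\nabla f$. We also set

$$Q=\{1,\dots,q\},\qquad \beta=\min_i\beta_i,\qquad \nu_i=\frac{\beta_i}{1+\beta_i}\in\Big(0,\frac12\Big],\qquad P=\prod_{i\in Q}\nu_i .$$

Section 2 states the method and proves the upper bounds. Section 3 constructs the worst-case examples. Section 4 contains conclusions and open questions.

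## 2 BCD with quadratic regularization

Algorithm 1 has two versions. The *shared* version is the method of [1] with $f_{\rm est}=-\infty$ and with the step-based descent test allowed by [1, Remarks 1 and 2]. Its search for a nonstationary block is condensed into Step 1. The *blockwise* version differs only in that a rejected step increases the parameter of the current block alone.

---

**Algorithm 1** BCD with quadratic regularization and free block selection

Let $x^0\in\mathbb R^n$, $\alpha,\epsilon\in(0,1)$, $\theta>0$ and $\sigma_0\ge1$ be given. Set $\sigma^{(1)}=\dots=\sigma^{(q)}=\sigma_0$ and $k=0$.

**Step 1:** If $\|\nabla f(x^k)\|_\infty\le\epsilon$, stop. Otherwise choose any $i=i_k$ with $\|\nabla_{(i)}f(x^k)\|_\infty>\epsilon$.

**Step 2:** With $\sigma=\sigma^{(i)}$ and a symmetric matrix $B_k$, find $s\in\mathbb R^{n_i}$ such that

$$\langle\nabla_{(i)}f(x^k),s\rangle+\tfrac12\langle B_ks,s\rangle+\sigma\|s\|^2\le0, \tag{2}$$

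$$\|\nabla_{(i)}f(x^k)+B_ks+2\sigma s\|\le\theta\|s\|. \tag{3}$$

**Step 3:** If

$$f(x^k+U_is)\le f(x^k)-\alpha\sigma\|s\|^2, \tag{4}$$

set $s^k=s$ and $x^{k+1}=x^k+U_is^k$, increase $k$ by one, and go to Step 1. Otherwise double $\sigma^{(i)}$ (blockwise version) or all of $\sigma^{(1)},\dots,\sigma^{(q)}$ (shared version), and go to Step 2.

---

We call a choice in Step 1 *admissible*. It may depend on $f$ and on the whole history.

**Assumption 1.** *The function $f$ is convex, continuously differentiable and bounded below. For each $i\in Q$ there are $L_i>0$ and $\beta_i\in(0,1]$ such that, for all $x$ and $s$,*

$$f(x+U_is)\le f(x)+\langle\nabla_{(i)}f(x),s\rangle+L_i\|s\|^{1+\beta_i}.$$

**Assumption 2.** *The matrices $B_k$ are positive semidefinite and $\|B_k\|\le\overline B$.*

Under Assumption 2, the minimizer of the left-hand side of (2) satisfies (2) and (3). From now on,

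$$\gamma_k=\|\nabla_{(i_k)}f(x^k)\|>\epsilon,\qquad \delta_k=f(x^k)-f(x^{k+1}).$$

The first lemma is essentially contained in [1, Lemmas 2 and 3, Theorem 4].

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold. Each iteration ends after finitely many trials. There are $a\in(0,1)$ and $c'>0$, depending only on the $L_i$, the $\beta_i$, $\overline B$, $\alpha$, $\theta$ and $\sigma_0$, such that*

$$\delta_k\ge a\gamma_k\|s^k\| \tag{5}$$

*and*

$$\|s^k\|\ge c'\epsilon^{(1-\beta')/\beta'}\gamma_k\ge c'\epsilon^{1/\beta'}. \tag{6}$$

*Here $\beta'=\beta_{i_k}$ in the blockwise version and $\beta'=\beta$ in the shared version. In particular, Algorithm 1 stops.*

*Proof.* Let $M=\overline B+\theta+2$. By (3) and $\sigma\ge1$, every trial step satisfies $\gamma_k\le M\sigma\|s\|$. With (4), this gives (5) for $a=\alpha/M$. The two assumptions and (2) give

$$f(x^k+U_is)\le f(x^k)-\sigma\|s\|^2+L_i\|s\|^{1+\beta_i}.$$

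Since $\|s\|\ge\epsilon/(M\sigma)$, test (4) holds whenever $(1-\alpha)\sigma^{\beta_i}\ge L_i(M/\epsilon)^{1-\beta_i}$. Hence the parameter used at iteration $k$ is at most a constant times $\epsilon^{-(1-\beta')/\beta'}$, which proves (6). The decreases $\delta_k$ are therefore bounded away from zero, and $f$ is bounded below. □

### 2.1 Complexity analysis under convexity

**Assumption 3.** *The set of iterates has diameter at most $D>0$, and $f(x^0)-\inf f\le\Delta$.*

The first condition holds if the level set $\{x\mid f(x)\le f(x^0)\}$ has diameter at most $D$. Bounded level sets are also used in [3, 8, 11].

Let $x^0,\dots,x^N$ be the iterates, and put $H=\max\{\Delta,D,\max_iL_iD^{1+\beta_i}\}$. We replace $f$ by $f(D\,\cdot)/H$ and $x^k$ by $x^k/D$. This preserves (5) and replaces $\epsilon$ by $\hat\epsilon=\epsilon D/H<1$. Thus, in Lemmas 2–4, Assumptions 1–3 are in force with

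$$L_1=\dots=L_q=D=\Delta=1.$$

If all $\beta_i=1$, we set $p=2$. In this case (5) and (6) give, after reducing $a$,

$$\delta_k\ge a\gamma_k^2. \tag{7}$$

Otherwise we set $p=1$.

The next lemma is the blockwise Hölder form of a standard inequality; compare [10, Theorem 2.1.5].

**Lemma 2.** *If $\tau>0$ and $f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tau$, then $\|\nabla_{(l)}f(x)-\nabla_{(l)}f(y)\|\le2\tau^{\nu_l}$ for all $l\in Q$.*

*Proof.* The function $d=f-f(y)-\langle\nabla f(y),\cdot-y\rangle$ is nonnegative and satisfies the inequality of Assumption 1. A step of length $t$ from $x$ against $\nabla_{(l)}d(x)$ gives $0\le\tau-t\|\nabla_{(l)}d(x)\|+t^{1+\beta_l}$. Take $t=\tau^{1-\nu_l}$. □

Let $K_i$ be the convex hull of $x^0_{(i)},\dots,x^N_{(i)}$, and let $K=K_1\times\dots\times K_q$. Each $K_i$ is compact and has diameter at most one. For $\emptyset\ne S\subseteq Q$ and $x\in K$, define

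$$e_S(x)=f(x)-\min\{f(x')\mid x'\in K,\ x'_{(l)}=x_{(l)}\text{ for all }l\notin S\}.$$

This is the decrease still available to the blocks in $S$. For $\tau>0$, define

$$E(S,\tau)=\sum_{k:\ i_k\in S,\ e_S(x^k)\le\tau}\delta_k,\qquad F(S,\tau)=\sum_{k:\ i_k\in S}\delta_k\left(\frac{\tau}{\max\{\tau,e_S(x^k)\}}\right)^p .$$

Clearly $E(S,\tau)\le1$. Grouping the terms of $F$ according to the least $j\ge0$ with $e_S(x^k)\le2^j\tau$, we get

$$F(S,\tau)\le\sum_{j\ge0}2^{p(1-j)}E(S,2^j\tau). \tag{8}$$

The quantity $E(S,\tau)$ can greatly exceed $\tau$, because steps outside $S$ can increase $e_S$. The key lemma charges this replenishment to sets with one more block, at a coarser scale. Induction over sets of active indices is classical for unrestricted products of projections [2, 5]. Here the induction runs from larger sets to smaller ones, and the change of scale produces the exponent.

**Lemma 3.** *If $\emptyset\ne S\subsetneq Q$ and $0<\tau\le1$, then*

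$$E(S,\tau)\le2\tau+\frac{81}{a}\sum_{l\notin S}F\big(S\cup\{l\},\tau^{\nu_l}\big). \tag{9}$$

*Proof.* Call an index $k$ occurring in $E(S,\tau)$ *flat* if $e_{S\cup\{l\}}(x^k)\le9\tau^{\nu_l}$ for some $l\notin S$, and *steep* otherwise. For a flat index, $\delta_k$ is at most $81$ times the $k$-th term of the corresponding $F(S\cup\{l\},\tau^{\nu_l})$. We cover the steep indices by disjoint windows of consecutive iterations.

Let $k_0$ be the first steep index not yet covered. Let $y$ attain the minimum in the definition of $e_S(x^{k_0})$, and put

$$v_l=\nabla_{(l)}f(y),\qquad h(x)=f(x)-f(y)-\sum_{l\notin S}\langle v_l,x_{(l)}-y_{(l)}\rangle .$$

Then $h(x^{k_0})=e_S(x^{k_0})\le\tau$. Since $K$ is a product of convex sets, the optimality of $y$ gives $\sum_{l\in S}\langle v_l,x_{(l)}-y_{(l)}\rangle\ge0$ on $K$. Therefore

$$h(x)\ge f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge0,\qquad x\in K. \tag{10}$$

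If $l\notin S$ and $x,x'\in K$ differ only in the blocks of $S\cup\{l\}$, then $f(x)-f(x')=h(x)-h(x')+\langle v_l,x_{(l)}-x'_{(l)}\rangle$. Hence

$$e_{S\cup\{l\}}(x)\le h(x)+\|v_l\|,\qquad x\in K. \tag{11}$$

As $k_0$ is steep and $\tau\le\tau^{\nu_l}$, inequality (11) at $x^{k_0}$ yields

$$\|v_l\|>8\tau^{\nu_l}\qquad\text{for all }l\notin S. \tag{12}$$

For $k_0\le k\le N$, let

$$W_k=\sum_{k_0\le j<k,\ i_j\notin S}\tau^{\nu_{i_j}}\|s^j\|,$$

and let $k_1$ be the largest such $k$ with $W_k\le\tau/4$. We claim that

$$h(x^k)+\sum_{k_0\le j<k,\ i_j\in S}\delta_j\le\tau+4W_k\le2\tau,\qquad k_0\le k\le k_1. \tag{13}$$

This is true for $k=k_0$. Whenever it is true for $k$, Lemma 2 and (10) give

$$\|\nabla_{(l)}f(x^k)-v_l\|\le2(2\tau)^{\nu_l}\le3\tau^{\nu_l},\qquad l\notin S. \tag{14}$$

Suppose that (13) holds for some $k<k_1$. If $i_k\in S$, the step decreases $h$ by exactly $\delta_k$. If $i_k=l\notin S$, then $W_{k+1}\le\tau$ implies $\|s^k\|\le\tau^{1-\nu_l}$, so $\|s^k\|^{\beta_l}\le\tau^{\nu_l}$. By Assumption 1 and (14),

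$$h(x^{k+1})\le h(x^k)+3\tau^{\nu_l}\|s^k\|+\|s^k\|^{1+\beta_l}\le h(x^k)+4\tau^{\nu_l}\|s^k\|.$$

In both cases (13) holds for $k+1$, and the claim follows.

The window consists of the iterations $k_0,\dots,\min\{k_1,N-1\}$. If $k_1<N$, we call it *complete*. In that case $i_{k_1}\notin S$ and $W_{k_1+1}>\tau/4$. By (10) and (13), the steps in $S$ within any window decrease $f$ by at most $2\tau$ in total. Only the last window can be incomplete, and it accounts for the first term of (9).

Now consider an iteration $k$ of a complete window with $i_k=l\notin S$. By (12) and (14), $\gamma_k\ge\frac58\|v_l\|$. By (11)–(13), $e_{S\cup\{l\}}(x^k)\le2\tau+\|v_l\|\le\frac54\|v_l\|$. Thus

$$\max\{\tau^{\nu_l},e_{S\cup\{l\}}(x^k)\}\le2\gamma_k,$$

and the $k$-th term $T_k$ of $F(S\cup\{l\},\tau^{\nu_l})$ is at least $\delta_k\big(\tau^{\nu_l}/(2\gamma_k)\big)^p$.

If $p=1$, then (5) gives $T_k\ge\frac a2\tau^{\nu_l}\|s^k\|$, so these terms sum to at least $\frac a2W_{k_1+1}>a\tau/8$. If $p=2$, then (7) gives $T_{k_1}\ge a\tau/4$. In both cases, $2\tau$ is at most $16/a$ times the sum of the terms $T_k$ of the window.

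Different windows use different terms. These terms have $i_k\notin S$, whereas the terms used for flat indices have $i_k\in S$. No term is charged twice, and (9) follows. □

Put $\Lambda(\tau)=\log_2(2/\tau)$ if $p=1$, and $\Lambda(\tau)=1$ if $p=2$. Let $\pi(S)=\prod_{l\notin S}\nu_l$, with $\pi(Q)=1$.

**Lemma 4.** *There is $C$, depending only on $q$ and $a$, such that $F(S,\tau)\le C\tau^{\pi(S)}\Lambda(\tau)$ for all $\emptyset\ne S\subseteq Q$ and $0<\tau\le1$.*

*Proof.* We use downward induction on $|S|$. Once $e_Q(x^k)\le\tau$, the remaining decrease of $f$ is at most $\tau$. Hence $E(Q,\tau)\le\min\{\tau,1\}$ for every $\tau>0$, and (8) gives

$$F(Q,\tau)\le\sum_{j\ge0}2^{p(1-j)}\min\{2^j\tau,1\}\le8\tau\Lambda(\tau).$$

Let $S\ne Q$. Since $\nu_l\,\pi(S\cup\{l\})=\pi(S)$ and $\Lambda$ is nonincreasing, Lemma 3 and the induction hypothesis give $E(S,\tau)\le C'\tau^{\pi(S)}\Lambda(\tau)$ for $\tau\le1$, with some $C'\ge1$. Using $E\le1$ for arguments larger than one, and $\pi(S)\le1/2$, we obtain

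$$E(S,2^j\tau)\le C'2^{j/2}\tau^{\pi(S)}\Lambda(\tau)\qquad\text{for all }j\ge0.$$

Substitution in (8) gives a convergent geometric series and completes the induction. □

We return to the original scaling to state the main upper bound.

**Theorem 5.** *Suppose that Assumptions 1, 2 and 3 hold. There is a constant $C$, depending only on $q$, $D$, $\Delta$, the $L_i$, the $\beta_i$, $\overline B$, $\alpha$, $\theta$ and $\sigma_0$, such that every run of Algorithm 1 satisfies*

$$\sum_{k:\ i_k=i}\|s^k\|\le C\epsilon^{-(1-P/\nu_i)}\log(2/\epsilon),\qquad i\in Q. \tag{15}$$

*Moreover, the number $N$ of iterations is bounded as follows.*

*(a) In the blockwise version, block $i$ is updated at most $C\epsilon^{-\frac{1+\beta_i}{\beta_i}(1-P)}\log(2/\epsilon)$ times, and*

$$N\le C\epsilon^{-\frac{1+\beta}{\beta}(1-P)}\log(2/\epsilon).$$

*(b) In the shared version,*

$$N\le C\epsilon^{-\left(\frac{1+\beta}{\beta}-\frac{P}{\max_i\nu_i}\right)}\log(2/\epsilon),$$

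*which is the bound in (a) when $\beta_1=\dots=\beta_q$.*

*(c) If $\beta_1=\dots=\beta_q=1$, then $N\le C\epsilon^{-(2-2^{1-q})}$ in both versions.*

*Proof.* We first work with the normalized problem. If $i_k=i$, convexity and $\operatorname{diam}K_i\le1$ give $e_{\{i\}}(x^k)\le\gamma_k$. Also, $\gamma_k>\hat\epsilon$. Lemma 4 therefore gives

$$\sum_{k:\ i_k=i}\delta_k\Big(\frac{\hat\epsilon}{\gamma_k}\Big)^p\le F(\{i\},\hat\epsilon)\le C\hat\epsilon^{P/\nu_i}\Lambda(\hat\epsilon). \tag{16}$$

The proofs for $p=1$ use only (5), so they apply to all exponents, including $\beta_1=\dots=\beta_q=1$. With $p=1$, each term on the left of (16) is at least $a\hat\epsilon\|s^k\|$. Undoing the normalization proves (15). Dividing (15) by the lower bound on $\|s^k\|$ in (6), and using $1+1/\beta_i=1/\nu_i$, we obtain (a) and (b).

In case (c), take $p=2$. By (7), each term on the left of (16) is at least $a\hat\epsilon^2$, while $\Lambda=1$ and $P/\nu_i=2^{1-q}$. □

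The proof of Lemma 1 shows that there are $\mathcal O(\log(2/\epsilon))$ rejected trials. The bounds on $N$ therefore also hold for the number of evaluations of $f$.

**Remark 1.** *Estimate (15) uses the algorithm only through (5) and $\gamma_k>\epsilon$. It applies to any block method with these two properties, for example to gradient steps with an Armijo line search.*

**Remark 2.** *The choice of descent test matters. The default test of [1] also accepts any step that decreases $f$ by $\alpha\epsilon^2/(16\sigma)$, and Theorem 5(c) fails for it. Take $n=q=1$, $\epsilon<1/2$, $f(x)=\sigma_0(2-\epsilon^2)x^2$, $x^0=1$, $B_k=0$ and exact steps. Then $x^{k+1}=-(1-\epsilon^2)x^k$, with a decrease of at least $\sigma_0\epsilon^2(x^k)^2$. This step is accepted while $|x^k|\ge1/4$, that is, for $\Omega(\epsilon^{-2})$ iterations. If $\sigma_0\ge\max_iL_i/(1-\alpha)$, however, every trial step in the Lipschitz case satisfies (4), and Theorem 5(c) holds for the default test too.*

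## 3 Worst-case examples

We now show that the exponent in Theorem 5(a) is sharp. Throughout this section $B_k=0$ and the subproblems are solved exactly. Each trial step is thus $s=-\eta\nabla_{(i)}f(x^k)$, with step size $\eta=1/(2\sigma^{(i)})$.

The example is a chain of $q$ levels. Block $j$ contains a slow variable $b_j$ that travels between $0$ and $1$. For $j\ge2$, it is coupled to a follower $u_j$ in block 1 and to a switch $w_j$ in block $j$. If the follower is left behind, the switch rises. If the follower is updated often, the switch falls. The switch, in turn, sets the direction in which $b_{j-1}$ descends. The order of the updates alone can therefore make $b_{j-1}$ perform many round trips during one trip of $b_j$.

### The objective function

Number the blocks so that $\beta_1=\beta$. Fix $\xi=10^{-3}$ and $c=10^{-11}$ (we do not optimize constants), and suppose that

$$\epsilon^{P(1+\beta)/\beta}\le c. \tag{17}$$

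Define

$$G_1=\epsilon/\xi,\qquad G_j=G_{j-1}^{\nu_j}\ \ (j\ge2),\qquad \zeta_j=G_j^{1/\beta_j},\qquad r_j=4\zeta_j/\xi .$$

Then $G_q=G_1^{P/\nu_1}\le10^{-8}$ and $G_{j-1}\le G_j^2$. Consequently $G_1\le\dots\le G_q$, and

$$G_jr_j=\frac{4G_{j-1}}{\xi}\ \ (j\ge2),\qquad \zeta_j\le10^{-8},\qquad r_j\le\frac\xi8,\qquad \sum_{j\ge1}G_j\le2\cdot10^{-8},\qquad \sum_{j\ge2}\frac{G_1}{G_j}\le2\cdot10^{-8}. \tag{18}$$

Block 1 consists of the scalar variables $b_1,u_2,\dots,u_q,z_1$. Block $j\ge2$ consists of $b_j,w_j,z_j$. Thus $n=4q-2$. For $j\ge2$ we use the linear forms

$$y_j=\frac{b_j-u_j-w_j}{r_j},\qquad \omega_j=\frac{w_j}{r_j},\qquad m_j=\omega_j-\xi b_{j-1},$$

and we put $y_1=0$. Let $\varphi$ be the Huber function: $\varphi(t)=t^2/2$ for $|t|\le2$, and $\varphi(t)=2|t|-2$ otherwise. Define

$$f_0=\sum_{j=2}^qG_jr_j\big[\varphi(y_j)+\varphi(m_j)\big]+\sum_{j=1}^{q-1}\frac{G_j}{\xi}\varphi(1+\xi b_j)+\frac{G_q}{\xi}\varphi(1-\xi b_q), \tag{19}$$

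$$f=f_0+\sum_{j=1}^q2G_j\zeta_j\,\varphi(z_j/\zeta_j)+\sum_{l=1}^n\varphi\big(\max\{|x_l|-3,0\}\big), \tag{20}$$

where $x_l$ runs over all scalar variables. The terms in $z_j$ force the algorithm to use small step sizes. The last sum bounds the level set. At the starting point $x^0$, we have $z_j=2\zeta_j$ for every $j$, and all other variables are zero.

**Lemma 6.** *The function $f$ is nonnegative and satisfies Assumption 1 with $L_i=64q$. Moreover, $f(x^0)\le1$ and $\{x\mid f(x)\le f(x^0)\}\subset[-5,5]^n$.*

*Proof.* There are at most $8q$ terms in (19)–(20), all nonnegative, convex and continuously differentiable. We have $|\varphi'(s)-\varphi'(t)|\le\min\{4,|s-t|\}\le4|s-t|^{\beta_i}$. Hence a term $A\varphi(\langle d,x\rangle+d_0)$ has a partial gradient that is $\beta_i$-Hölder along block $i$, with constant $4A\|d_{(i)}\|^{1+\beta_i}$. Since

$$G_jr_j^{-\beta_1}\le G_jr_j^{-\beta_j}\le G_j\zeta_j^{-\beta_j}=1,$$

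this constant is at most $8$ for every such term and every block. Each term of the last sum in (20) has a derivative that is 1-Lipschitz and bounded by $2$, so its Hölder constant is at most $4$. Summing and integrating along a segment gives Assumption 1.

By (18), $f(x^0)=\sum_j\big(G_j/(2\xi)+4G_j\zeta_j\big)\le1$. The last sum in (20) exceeds $1$ outside $[-5,5]^n$. □

### The effect of one iteration

We will keep the iterates in the region

$$|b_j|\le2\ \ (j\ge1),\qquad -3\xi\le\omega_j\le\tfrac12+\xi,\qquad |y_j|\le0.8\ \ (j\ge2). \tag{21}$$

There, all arguments of $\varphi$ in (19) lie in $[-2,2]$, and $|u_j|,|w_j|\le3$. Put $g_j=4\omega_{j+1}-1-5\xi b_j$ for $j<q$, and $g_q=1-\xi b_q$. The first identity in (18) gives

$$\frac{\partial f}{\partial b_j}=G_j(y_j-g_j),\qquad \frac{\partial f}{\partial w_j}=G_j(m_j-y_j),\qquad \frac{\partial f}{\partial u_j}=-G_jy_j. \tag{22}$$

In the region (21) we also have $|m_j-\omega_j|\le2\xi$, $|g_j|\le1.05$, and

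$$g_j\ge0.95\ \text{ if }j=q\text{ or }\omega_{j+1}\ge\tfrac12,\qquad g_j\le-0.95\ \text{ if }j<q\text{ and }\omega_{j+1}\le4\xi. \tag{23}$$

**Lemma 7.** *Suppose that $i_0=1$ and that (21) holds at $x^0,\dots,x^k$. If $i_k=j$, the step size accepted at iteration $k$ satisfies $\eta\le2\zeta_j/G_j$, in both versions of Algorithm 1.*

*Proof.* The regularization parameters never decrease, so it suffices to consider the first iteration that selects block $j$. If $j=1$, the current point is $x^0$. If $j\ge2$, we still have $b_j=w_j=u_j=0$, because $u_j$ does not move while $y_j=0$.

Let $\psi=2G_j\zeta_j\varphi(z_j/\zeta_j)$. In both cases, (22) shows that $\|\nabla_{(j)}(f-\psi)\|\le2G_j$ at the current point. Also, $\partial(f-\psi)/\partial z_j=0$ there. Since $f-\psi$ is convex, a trial step decreases it by at most $4\eta G_j^2$.

The same step moves $z_j$ from $2\zeta_j$ to $2\zeta_j-4\eta G_j$. As $\varphi(2)=2$ and $\varphi(t)\ge-2t-2$, it increases $\psi$ by at least $16\eta G_j^2-16G_j\zeta_j$. If $\eta>2\zeta_j/G_j$, then $f$ increases and the trial is rejected. □

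Under the hypotheses of Lemma 7, an iteration on block $j\ge2$ acts as follows, where $t=\eta G_j/r_j\le\xi/2$:

$$b_j^+=b_j+r_jt\,(g_j-y_j),\qquad \omega_j^+=(1-t)\omega_j+t\,(y_j+\xi b_{j-1}),\qquad y_j^+=(1-2t)y_j+t\,(g_j+m_j). \tag{24}$$

It leaves $b_l$, $\omega_l$ and $y_l$ unchanged for $l\ne j$. An iteration on block 1 leaves $b_j$ and $\omega_j$ unchanged for $j\ge2$, and gives

$$b_1^+=b_1+\eta G_1g_1,\qquad y_j^+=\Big(1-\frac{\eta G_j}{r_j}\Big)y_j\quad(j\ge2). \tag{25}$$

In (25) we have $|b_1^+-b_1|\le3\zeta_1$. We also have $\eta G_j/r_j\le\xi/2$, because $\beta_1\le\beta_j$ and $G_1\le G_j\le1$ imply $\zeta_1/G_1\le\zeta_j/G_j$. The variables $z_j$ do not occur in these formulas, and any further reduction of the step sizes is harmless in what follows.

### Block selection rule

We describe the rule by nested procedures. "Select $j$" means that one iteration of Algorithm 1 is performed on block $j$.

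- **Relax$(j)$:** while $|y_j|>\xi$, select 1.
- **Raise$(j)$**, $j\ge2$: call Relax$(j)$; then, while $\omega_j<1/2$, select $j$.
- **Lower$(j)$**, $j\ge2$: while $\omega_j>4\xi$, call Relax$(j)$ and select $j$.
- **Back$(j)$:** while $b_j>0$, call Relax$(j)$ and select $j$.
- **Forward$(1)$:** while $b_1<1$, select 1.
- **Forward$(j)$**, $j\ge2$: while $b_j<1$, call Raise$(j)$, Forward$(j-1)$, Lower$(j)$ and Back$(j-1)$, in this order.

Note that Relax$(1)$ does nothing. The rule is to select block 1 once and then call Forward$(q)$.

**Lemma 8.** *All selections of this rule are admissible, (21) holds throughout, and Forward$(q)$ terminates. Each call of Forward$(j)$, $j\ge2$, makes at least $\xi/(4r_j)$ calls of Forward$(j-1)$. Each call of Forward$(1)$ performs at least $1/(4\zeta_1)$ iterations.*

*Proof.* We argue by induction on the iteration counter. Suppose that (21) has held so far, so that (22)–(25) apply to all steps up to and including the current one. The estimates below, applied to the parts of the calls executed so far, show that (21) holds at the next iterate.

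*Admissibility.* A procedure with argument $j$ selects only blocks with index at most $j$. By (23), $g_j\ge0.95$ throughout Forward$(j)$, and $g_j\le-0.95$ throughout Back$(j)$. A selection inside Relax$(j)$ has $|\partial f/\partial u_j|>\xi G_j\ge\epsilon$. Any other selection of a block $j$, including the initial one, has $|\partial f/\partial b_j|\ge0.15G_j>\epsilon$. We also see that, for $j\ge2$, the variable $b_j$ is nondecreasing in Forward$(j)$ and nonincreasing in Back$(j)$.

*The quantities $y_j$ and $\omega_j$.* Steps on block 1 do not increase $|y_j|$.

A step on block $j\ge2$ in Lower$(j)$ or Back$(j)$ starts with $|y_j|\le\xi$. By (24), it increases $|y_j|$ by at most $2t\le\xi$. It replaces $\omega_j$ by a convex combination of $\omega_j$ and a number in $[-3\xi,3\xi]$.

In Raise$(j)$, the steps on block $j$ begin with $|y_j|\le\xi$. Each one replaces $y_j$ by a convex combination of $y_j$ and $(g_j+m_j)/2\in[0,0.8]$. Hence $y_j\in[-\xi,0.8]$ during these steps. Then $\omega_j^+$ is a convex combination of $\omega_j<1/2$ and a number in $[-3\xi,1]$, the latter with weight $t\le\xi/2$.

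In all cases the bounds on $y_j$ and $\omega_j$ in (21) are preserved.

*The variables $b_j$, $j\ge2$.* While Raise$(j)$ selects block $j$, the variable $u_j$ is fixed and $b_j=u_j+r_j(y_j+\omega_j)$. So $b_j$ grows by at most $2r_j$.

In Lower$(j)$, each step on block $j$ decreases $\omega_j$ by at least $t\xi$. The values of $t$ in one call therefore sum to at most $1/\xi$, and $b_j$ grows by at most $2r_j/\xi$.

Thus one pass through the loop of Forward$(j)$ increases $b_j$ by at most $4r_j/\xi\le1/2$. A step on block $j$ in Back$(j)$ decreases $b_j$ by an amount between $0.9r_jt$ and $r_j$. Calls of Forward$(j)$ and Back$(j)$ alternate. Hence every Forward$(j)$ starts with $b_j\in[-r_j,0]$ and needs at least $\xi/(4r_j)$ passes, and $b_j\in[-r_j,3/2]$ at all times. It also follows that the values of $t$ sum to at most $5/r_j$ in any one call of Lower$(j)$ or Back$(j)$.

*The variable $b_1$.* We must control its drift during the calls of Relax. By (25), a step inside Relax$(j)$ decreases $|y_j|$ by at least $\eta\xi G_j/r_j$ and moves $b_1$ by at most $2\eta G_1$.

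Consider one call of Raise$(j)$, Lower$(j)$ or Back$(j)$, with $j\ge2$. The total decrease of $|y_j|$ inside its calls of Relax$(j)$ is at most the initial value plus the intervening increases. This is at most $1+2\cdot5/r_j\le11/r_j$. So the call moves $b_1$ by at most $22G_1/(\xi G_j)$ in total.

Now delete from the run all calls of Forward$(1)$ and Back$(1)$. Each remaining stretch contains at most one call of each of Raise$(j)$, Lower$(j)$ and Back$(j)$, for each $j\ge2$. Indeed, two calls of the same procedure are separated by a call of Forward$(j-1)$, which contains a call of Forward$(1)$. Allowing also for the initial iteration, the drift in a stretch is at most

$$3\zeta_1+\frac{66}{\xi}\sum_{j\ge2}\frac{G_1}{G_j}\le\frac14$$

by (18). Calls of Forward$(1)$ and Back$(1)$ alternate. Consequently Forward$(1)$ starts with $b_1\in[-\frac12,\frac14]$ and ends with $b_1\in[1,\frac54]$, while Back$(1)$ starts with $b_1\in[\frac34,\frac32]$ and ends with $b_1\in[-\frac14,0]$. So $|b_1|\le3/2$, which completes the induction. Each Forward$(1)$ takes at least $\frac34/(3\zeta_1)$ iterations.

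*Termination.* Each pass through each loop performs at least one iteration. Algorithm 1 cannot stop while the rule prescribes an admissible block, and by Lemma 1 it performs only finitely many iterations. Hence Forward$(q)$ terminates. □

### The lower bounds

**Theorem 9.** *Let $q\ge1$ and $\beta_1,\dots,\beta_q\in(0,1]$, and let $\epsilon$ satisfy (17) with $c=10^{-11}$. There are a function $f\ge0$ on $\mathbb R^{4q-2}$, a division into $q$ blocks, and a point $x^0$ with the following properties. Assumption 1 holds with $L_i=64q$, we have $f(x^0)\le1$, and the initial level set lies in $[-5,5]^{4q-2}$. For all $\alpha\in(0,1)$ and $\sigma_0\ge1$, each version of Algorithm 1, with $B_k=0$ and exact steps, has an admissible run with at least*

$$c^q\left(\frac c\epsilon\right)^{\frac{1+\beta}{\beta}(1-P)}$$

*iterations.*

*Proof.* Take the function (20), follow the rule above, and then continue in any admissible way. Lemma 6 gives the properties of $f$. By Lemma 8 and (18), the number of iterations is at least

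$$\frac1{4\zeta_1}\prod_{j=2}^q\frac{\xi}{4r_j}=\frac1{4\zeta_1}\Big(\frac{\xi^2}{16}\Big)^{q-1}\frac{G_q}{G_1}=\frac14\Big(\frac{\xi^2}{16}\Big)^{q-1}G_1^{-(1-P)/\nu_1}.$$

Here we used $\zeta_1G_1=G_1^{1/\nu_1}$ and $G_q=G_1^{P/\nu_1}$. It remains to substitute $G_1=\epsilon/\xi$. □

As usual in worst-case complexity, the function depends on $\epsilon$, while the constants in Assumptions 1–3 do not. For fixed $q$, Theorem 9 matches Theorem 5(c) up to a constant. It matches Theorem 5(a), and Theorem 5(b) with equal exponents, up to one logarithmic factor.

In the Lipschitz case, neither the line search nor the nonquadratic terms are needed.

**Corollary 10.** *Let $\epsilon^{2^{1-q}}\le c$ and $n=3q-2$. There are $A\in\mathbb R^{n\times n}$ with $\|A\|\le1$, $d\in\mathbb R^n$, and a division into $q$ blocks with the following properties. The function $f(x)=\frac12\|Ax-d\|^2$ has $f(0)\le1$ and vanishes at a point of $[-1001,1001]^n$. For every fixed $\eta\in(0,1]$, the iteration*

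$$x^0=0,\qquad x^{k+1}=x^k-\eta\,U_{i_k}\nabla_{(i_k)}f(x^k)$$

*can perform at least $c^{q+2}\epsilon^{-(2-2^{1-q})}$ steps with $\|\nabla_{(i_k)}f(x^k)\|_\infty>\epsilon$, without leaving $[-3,3]^n$.*

*In particular, as $\epsilon\to0$, there are such problems with $q=\log_2\log(1/\epsilon)+\mathcal O(1)$ blocks on which the number of steps is at least $\epsilon^{-2}/(\log(1/\epsilon))^{\mathcal O(1)}$.*

*Proof.* Take all $\beta_j=1$, omit the variables $z_j$, and let $f$ be the function (19) with $\varphi(t)$ replaced by $t^2/2$. It is a sum of $3q-2$ squares of affine functions, and $f(0)\le1$ by (18). It vanishes when $b_j=-1/\xi$ for $j<q$, $b_q=1/\xi$, $w_j=-r_j$ and $u_j=b_j-w_j$.

Here $G_j/r_j=\xi/4$. Within each of the three families of terms (those in $y_j$, those in $m_j$, and those in $b_j$ alone), different terms involve different variables. The Hessian of each family thus has norm at most $\xi$, and $\|A\|^2\le3\xi\le1$.

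Formulas (22)–(25) are unchanged. The conclusion of Lemma 7 holds because $2\zeta_j/G_j=2$. Every admissible step decreases $f$ by at least $\eta\epsilon^2/2$, so there are finitely many of them. Therefore the proofs of Lemma 8 and Theorem 9 apply, and (21) keeps the iterates in $[-3,3]^n$.

For the last statement, take the largest $q$ with $\epsilon^{2^{1-q}}\le c$. Then $\epsilon^{2^{1-q}}>c^2$, and the number of steps is at least $c^{q+4}\epsilon^{-2}$. □

## 4 Conclusions

We determined the worst-case exponent of BCD on convex problems with bounded iterates, when any block above the tolerance may be selected and the descent test (4) is used. With blockwise regularization parameters, or with equal Hölder exponents, convexity multiplies the nonconvex exponent $(1+\beta)/\beta$ of [1] by exactly $1-\prod_i\beta_i/(1+\beta_i)$. The nonconvex bound involves only the least smooth block, whereas every block contributes to the convex exponent. In the Lipschitz case, free selection costs order $\epsilon^{-3/2}$ already with two blocks, compared with $\mathcal O(\epsilon^{-1})$ for the cyclic rule.

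Three questions remain open: (i) whether the logarithm in Theorem 5 is necessary when some $\beta_i<1$; (ii) the exact exponent for a shared parameter and unequal $\beta_i$, which lies between those of Theorem 9 and Theorem 5(b); and (iii) the complexity of particular admissible rules, such as always taking the admissible block of least index. Theorem 5 covers such rules, but the lower bound uses a rule designed to be slow.
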